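# A Short Proof of the Asymptotic Linear Minimaxity of the Local Linear Smoother

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Gijbels showed that the local linear smoother, with the Epanechnikov kernel and a suitable bandwidth, is asymptotically minimax among linear smoothers over a second-order Taylor class, even when the variance depends on the mean. We give a short, self-contained proof, in which the upper and lower bounds are finite-sample inequalities that meet because of one algebraic identity. The design density is assumed continuous and positive at the point of estimation. The variance must satisfy a continuity condition and a locally uniform bound. These are used tacitly in the original proof, and neither can be dropped. We also give a short proof of the same authors' mean squared error formula for fixed quantile designs, at interior points and for continuous kernels with light tails.

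*AMS subject classification.* Primary 62G05. Secondary 62G20.

*Key words and phrases.* Epanechnikov kernel; fixed designs; linear minimax risk; local linear smoothers.

## 1 Introduction

This note concerns the main result of Fan and Gijbels (1991), their Theorem 3: at a given point, no linear smoother has asymptotically smaller maximal risk than a properly tuned local linear smoother. Their proof takes the upper bound from an expansion of the mean squared error, and completes the lower bound with a minimization lemma and a further computation. All three come from the preprint of Fan (1992). The two bounds are evaluated separately and found to agree.

The agreement has a simple cause. The Epanechnikov weight $k=(1-u^2)_+$ satisfies

$$ku^2+k^2=k.$$

Summed over the design, the first term governs the bias and the second governs the variance. The triangle inequality bounds the risk of the local linear smoother from above, and the Cauchy–Schwarz inequality bounds the maximal risk of every linear smoother from below. The identity reduces both bounds to the variance divided by the total kernel weight, up to factors close to one. No expansion of the risk is needed, and no optimization problem is solved. Probability enters only through Chebyshev's inequality.

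Section 2 states the theorem, including the conditions on the variance near the point of estimation, and relates the proof to earlier work. It also treats the other theorem proved by Fan and Gijbels, on fixed designs. Section 3 records a finite-sample consequence. All proofs of theorems are in Section 4, and they use no result from the cited papers.

## 2 Local Linear Smoothers

### 2.1 Weights and Risk

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample with design density $f_X$, regression function $m(y)=E(Y|X=y)$ and conditional variance $\sigma_m^2(y)$. The point $x$ is fixed throughout. A *linear smoother* is an estimator $\hat m_L=\sum_j W_jY_j$ of $m(x)$ whose weights depend only on the design. The weights need not be positive or sum to one. Its conditional mean squared error is

$$R(m,\hat m_L)=\Big[\sum_j W_jm(X_j)-m(x)\Big]^2+\sum_j W_j^2\sigma_m^2(X_j). \tag{2.1}$$

For a kernel $K$ and a bandwidth $h=h_n$, put

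$$u_j=\frac{x-X_j}{h},\qquad k_j=K(u_j),\qquad S_l=\sum_j k_ju_j^l,\qquad \beta=\frac{S_1}{S_2}.$$

The *local linear smoother* is the intercept of the least squares line of $Y_j$ on $u_j$ with weights $k_j$. It is the linear smoother with

$$W_j^*=\frac{k_j(1-\beta u_j)}{S_0-\beta^2S_2}, \tag{2.2}$$

and we set it to zero if a denominator vanishes. Multiplying $K$ by a positive constant does not change it.

Write $m(y)=m(x)+m'(x)(y-x)+q(y)(y-x)^2$. Since $\sum_jW_j^*=1$ and $\sum_jW_j^*u_j=0$, the bias is

$$\sum_jW_j^*m(X_j)-m(x)=h^2\sum_jW_j^*u_j^2\,q(X_j). \tag{2.3}$$

### 2.2 Asymptotic Optimality

The design density does not depend on $m$, and the variance at a point depends on $m$ only through its value there:

$$\sigma_m^2(y)=V(y,m(y)).$$

Let $\Theta$ be the interval of possible means. Let $C,D>0$ be constants such that $\Theta\cap[-D,D]$ has nonempty interior. The class $\mathcal C_2$ consists of the $\Theta$-valued regression functions satisfying

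$$|m(y)-m(x)-m'(x)(y-x)|\le C(y-x)^2\ \text{ for all } y,\qquad |m(x)|\le D. \tag{2.4}$$

Put

$$\bar R(\hat m_L)=\sup_{m\in\mathcal C_2}R(m,\hat m_L),\qquad a=\sup_{m\in\mathcal C_2}\sigma_m^2(x)=\sup_{\theta\in\Theta\cap[-D,D]}V(x,\theta).$$

**Theorem 1.** *Let $f_X$ be continuous and positive at $x$, let $0<a<\infty$, and let $V$ be continuous at $(x,\theta)$ for each $\theta\in\Theta$. Define*

$$h=\Big(\frac{15a}{4f_X(x)C^2n}\Big)^{1/5},\qquad r=\frac{3a}{4nhf_X(x)}=\frac34\Big(\frac{15}{4}\Big)^{-1/5}\Big(\frac{\sqrt C\,a}{nf_X(x)}\Big)^{4/5}.$$

*(i) Every linear smoother satisfies $\bar R(\hat m_L)\ge r(1+o_P(1))$, where the $o_P(1)$ term does not depend on the smoother.*

*(ii) If moreover*

$$\limsup_{y\to x}\ \sup_{m\in\mathcal C_2}\sigma_m^2(y)\le a, \tag{2.5}$$

*then the local linear smoother $\hat m^*$ with kernel $\frac34(1-v^2)_+$ and bandwidth $h$ satisfies $\bar R(\hat m^*)=r(1+o_P(1))$.*

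This is Theorem 3 of Fan and Gijbels (1991), with two points made explicit. Their statement mentions the variance only at $x$, whereas the risk (2.1) involves the variance at the design points. We therefore take the continuity of $V$ jointly in its two arguments, and we state (2.5). Examples 1 and 2 show that (2.5) is automatic in all three of their models. Example 3 shows that the theorem is false if either point is omitted.

**Example 1.** (*Normal regression*). If $V(y,\theta)=\sigma^2(y)$, both requirements follow from the continuity of $\sigma^2$ at $x$.

**Example 2.** (*Binary, Poisson and bounded regression*). If $\Theta$ is a closed interval other than the whole line, (2.5) follows from the other hypotheses. Suppose, say, that $\Theta$ is bounded below by $c$, and fix $d>0$ with $x\pm d$ in the support of $X$. By (2.4),

$$c\le m(x\pm d)\le D\pm m'(x)d+Cd^2,$$

so $m'(x)$ is bounded over $\mathcal C_2$. Hence, if $y_i\to x$ and $m_i\in\mathcal C_2$, a subsequence of $m_i(y_i)$ converges to some $\theta\in\Theta\cap[-D,D]$. Along it, $\sigma^2_{m_i}(y_i)\to V(x,\theta)\le a$. This proves (2.5).

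The argument covers binary responses ($\Theta=[0,1]$, $V=\theta(1-\theta)$) and Poisson responses ($\Theta=[0,\infty)$, $V=\theta$). It also covers any closed $\Theta$ if the bound $|m|\le D$ in (2.4) is imposed at every point, since $\Theta$ may then be replaced by $\Theta\cap[-D,D]$.

**Example 3.** (*Neither requirement can be dropped*). Start from $V\equiv1$ and redefine $V(x,\cdot)=2$. This multiplies $r$ by $2^{4/5}$ without changing the law of the data. So continuity in $\theta$ alone does not give (i).

Next let $\Theta=\mathbb R$ and $V(y,\theta)=1+\theta^2$, so that $a=1+D^2$. Every line $m(y)=s(y-x)$ belongs to $\mathcal C_2$, and under it the variance of $\hat m^*$ is at least $s^2\sum_jW_j^{*2}(X_j-x)^2$. Thus $\bar R(\hat m^*)=\infty$ with probability tending to one, and (ii) fails without (2.5).

### 2.3 Comparison with Earlier Proofs

For variances that do not depend on the mean, the theorem is due to Fan (1992, 1993). Our two test functions are those of Fan and Gijbels (1991), centered so that they stay in the class. They express the hardest one-dimensional subproblem idea of Donoho and Liu (1989). Our Cauchy–Schwarz step is a form of the lemma of Fan that Fan and Gijbels quote. We do not need their subsequent evaluation of the resulting ratio, or the expansion of the mean squared error. That expansion concerns one twice differentiable $m$ at a time, while our upper bound is uniform over $\mathcal C_2$ from the start.

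A second route begins with Sacks and Ylvisaker (1978). They bound the bias by the triangle inequality, as we do, and characterize the exactly minimax weights by nonlinear equations. Roll, Nazin and Ljung (2005) develop this approach. Jin, Grama and Liu (2011, Theorem 1) solve the version with nonnegative weights summing to one, and their bandwidth equation reads $C^2h^4S_2=a$ in our notation. Armstrong and Kolesár (2018) expand the worst-case bias and the variance of local polynomial estimators. They reach a variational problem for the kernel, whose solution they take from Sacks and Ylvisaker.

Thus the test functions, the elementary inequalities and the bandwidth equation are all known. The contribution here is to compare the local linear smoother directly with an arbitrary competitor, through the identity (4.1) below. The optimal weights never have to be found, and the bias and variance constants never have to be computed.

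### 2.4 Fixed Designs

Now let $f_X$ be a density supported on a compact interval $I$, continuous and positive there, with distribution function $G$. Take $X_j=x_j=G^{-1}(j/n)$ and

$$Y_j=m(x_j)+\sigma(x_j)\varepsilon_j,$$

where the $\varepsilon_j$ are independent with mean zero and variance one.

**Theorem 2.** *Let $x$ be interior to $I$. Let $m$ and $\sigma$ be bounded on $I$, with $m$ twice differentiable at $x$ and $\sigma$ continuous at $x$. Let $K$ be a continuous density with mean zero and $K(v)=O(|v|^{-4-\eta})$ as $|v|\to\infty$, for some $\eta>0$. If $h\to0$ and $nh\to\infty$, the local linear smoother $\hat m$ satisfies*

$$E(\hat m-m(x))^2=\frac{h^4}{4}\Big(m''(x)\int v^2K(v)\,dv\Big)^2+\frac{\sigma^2(x)}{nhf_X(x)}\int K^2(v)\,dv+o\Big(h^4+\frac1{nh}\Big).$$

This contains Theorem 1 of Fan and Gijbels (1991), in which $h\to0$ is understood. Their tail condition is $t^{3+\delta}K(\pm t^\delta)\to0$ as $t\to\infty$, for some $\delta\in(0,1)$, and it gives ours with $\eta=3/\delta-3$. Their Lipschitz conditions are reduced to continuity, and $nh^{1+3\delta}\to\infty$ is reduced to $nh\to\infty$.

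## 3 Concluding Remarks

The two inequalities that prove Theorem 1 do not use the randomness of the design. Suppose that $V\equiv a$ and $\Theta=\mathbb R$. Take any design and any Epanechnikov bandwidth $h$ for which, with $k_j=(1-u_j^2)_+$, we have $C^2h^4S_2=a$, $Ch^2\le D$ and $|\beta|<1$. Then (4.3) and (4.4) below, with $\theta=0$ and $a'=a$, give

$$\frac a{S_0}\le\inf_{\hat m_L}\bar R(\hat m_L)\le\bar R(\hat m^*)\le\frac{a}{(1-|\beta|)^2S_0}.$$

In this setting the finite-sample efficiency of the local linear smoother among linear smoothers is at least $(1-|\beta|)^2$, where $\beta$ measures the local asymmetry of the design.

At a boundary point $\beta$ does not in general tend to zero, and we make no claim of asymptotic optimality there.

## 4 Proofs

**Proof of Theorem 1.** Drop the factor $\frac34$, so that $K(v)=(1-v^2)_+$, and put $B=Ch^2$. Summing $k_ju_j^2+k_j^2=k_j$ over $j$ gives

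$$S_2+\sum_jk_j^2=S_0. \tag{4.1}$$

The variable $S_l/(nh)$ has mean $\int_{-1}^1(1-v^2)v^lf_X(x-hv)\,dv$ and variance $O(1/(nh))$. For $l=0,1,2$ it therefore tends in probability to $\frac43f_X(x)$, $0$ and $\frac4{15}f_X(x)$, respectively. By the definitions of $h$ and $r$,

$$\beta\to0,\qquad B^2S_2\to a,\qquad rS_0\to a\qquad\text{in probability}. \tag{4.2}$$

We may thus work on the event that $S_2>0$ and $|\beta|<1$.

*Upper bound.* Let $a_n$ be the supremum of $\sigma_m^2(y)$ over $m\in\mathcal C_2$ and $|y-x|\le h$. Under (2.5), $a_n\to a$. Since $S_2\le S_0$, and $k_j=0$ unless $|u_j|<1$, formula (2.2) gives

$$|W_j^*|\le\frac{k_j(1+|\beta|)}{(1-\beta^2)S_0}=\frac{k_j}{(1-|\beta|)S_0}.$$

Insert this in (2.1) and (2.3), where $|q|\le C$, and use (4.1):

$$\bar R(\hat m^*)\le\frac{B^2S_2^2+a_n\sum_jk_j^2}{(1-|\beta|)^2S_0^2}\le\frac{\max(B^2S_2,\,a_n)}{(1-|\beta|)^2S_0}. \tag{4.3}$$

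By (4.2), the right side is $r(1+o_P(1))$.

*Lower bound.* Fix $a'\in(0,a)$. By continuity, there is a $\theta$ interior to $\Theta\cap[-D,D]$ with $V(x,\theta)>a'$. Let

$$m_\pm(y)=\theta\pm BK\Big(\frac{x-y}h\Big).$$

These functions satisfy $m_\pm'(x)=0$ and $|m_\pm(y)-m_\pm(x)|\le C(y-x)^2$, and they tend uniformly to $\theta$. So for large $n$ they belong to $\mathcal C_2$, and $\sigma^2_{m_\pm}(y)\ge a'$ for $|y-x|\le h$.

Given any linear smoother, put $t=\sum_jW_jk_j$. Its biases under $m_\pm$ are $\theta(\sum_jW_j-1)\pm B(t-1)$, and one of these has absolute value at least $B|1-t|$. Hence

$$\bar R(\hat m_L)\ge B^2(1-t)^2+a'\sum_{k_j>0}W_j^2\ge\min(B^2S_2,\,a')\Big[\frac{(1-t)^2}{S_2}+\sum_{k_j>0}W_j^2\Big].$$

By the Cauchy–Schwarz inequality,

$$1=\Big[(1-t)+\sum_jW_jk_j\Big]^2\le\Big[\frac{(1-t)^2}{S_2}+\sum_{k_j>0}W_j^2\Big]\Big[S_2+\sum_jk_j^2\Big].$$

The last factor is $S_0$, by (4.1). Therefore

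$$\bar R(\hat m_L)\ge\frac{\min(B^2S_2,\,a')}{S_0}. \tag{4.4}$$

The right side does not depend on the smoother, and by (4.2) it equals $r(a'/a+o_P(1))$. Since $a'<a$ was arbitrary, (i) follows. Applying (i) to $\hat m^*$ and combining it with (4.3) gives (ii). □

For Theorem 2 we write each sum over the design exactly as an integral, so that no Riemann sum error has to be estimated.

**Lemma 1.** *In the design of Section 2.4, let $x$ be interior to $I$, $h\to0$ and $nh\to\infty$. Let $L$ be continuous with $|L(v)|\le c(1+|v|)^{-1-\eta}$ for some $c,\eta>0$. Let $\psi$ be bounded on $I$ and continuous at $x$. Then*

$$\frac1{nh}\sum_jL(u_j)\psi(x_j)\to f_X(x)\psi(x)\int L(v)\,dv.$$

**Proof.** Let $x_0$ be the left endpoint of $I$. Each cell $(x_{j-1},x_j]$ has $f_X$-mass $1/n$, and hence length at most $1/(n\min_If_X)$. Put $\tilde v=u_j$ when $x-hv$ lies in the $j$th cell. Then $|\tilde v-v|\le1/(nh\min_If_X)\to0$, and

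$$\frac1{nh}\sum_jL(u_j)\psi(x_j)=\int_{\{v:\,x-hv\in I\}}L(\tilde v)\,\psi(x-h\tilde v)\,f_X(x-hv)\,dv.$$

Every $v$ eventually lies in the domain of integration, and the integrand tends to $L(v)\psi(x)f_X(x)$. Once $|\tilde v-v|\le1$, the integrand is bounded by a fixed multiple of $(1+|v|)^{-1-\eta}$. Dominated convergence gives the result. □

**Proof of Theorem 2.** With $q(x)=m''(x)/2$, the function $q$ in (2.3) is continuous at $x$ by Taylor's theorem. It is then bounded on $I$, because $m$ is bounded. Lemma 1 applies to $L(v)=v^lK(v)$ and $L(v)=v^lK^2(v)$ for $0\le l\le3$, and to $\psi=1$, $q$ and $\sigma^2$.

Put $N=nhf_X(x)$. Taking $\psi=1$ gives $S_0/N\to1$, $S_1/N\to0$ and $S_2/N\to\int v^2K>0$. So $\beta\to0$, and the denominator in (2.2) is $N(1+o(1))$. By (2.3) and Lemma 1, the bias is

$$h^2\,\frac{\sum_jk_j(u_j^2-\beta u_j^3)\,q(x_j)}{N(1+o(1))}=h^2\Big[\frac{m''(x)}2\int v^2K(v)\,dv+o(1)\Big].$$

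In the same way, the variance is

$$\frac{\sum_jk_j^2(1-2\beta u_j+\beta^2u_j^2)\,\sigma^2(x_j)}{N^2(1+o(1))}=\frac1N\Big[\sigma^2(x)\int K^2(v)\,dv+o(1)\Big].$$

Adding the squared bias to the variance proves the theorem. □
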